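\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Peak}{\mathsf{Peak}}
\newcommand{\Mom}{\mathsf{Mom}}
\newcommand{\Dev}{\mathsf{Dev}}
\newcommand{\OBS}{\mathrm{OBS}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\DEBT}{\mathrm{DEBT}}
\newcommand{\LIN}{\mathrm{LIN}}
\setlist{topsep=1ex,itemsep=0ex}

\begin{document}

\title{Simple Contracts versus Observable Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much a principal loses when she cannot observe the action of a risk-neutral agent with limited liability. Suppose the agent has finitely many actions and a private cost per unit of effort, drawn from an arbitrary known distribution, and that no action's reward can exceed $K\ge 2$ times its own mean. We prove that a single monotone contract earns an $\Omega(1/\log K)$ fraction of the optimal payoff with \emph{observable} actions, and hence of the payoff of every menu of randomized contracts. The bound does not depend on the number of actions or types, or on the spread of expected rewards or costs, and its order is tight. Against the observable-action benchmark no moment bound can replace the bound on the rewards, although a second-moment bound suffices when the cost has a log-concave distribution function.

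The proof is a reduction that simulates monotone nonlinear pricing of the expected reward by a contract on the realized reward. For an agent of known type the contracts are very simple. If each reward's mean absolute deviation is at most $2(1-1/K)$ times its mean, then the better of a debt contract and a linear contract extracts a $1/(1+2\ln K)$ fraction of first-best welfare. In the worst case, optimal contracts do asymptotically no better.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Simple contracts and their worst case.}
In the hidden-action principal-agent model, an agent picks a costly action, the action generates a random reward for a principal, and a contract specifies a non-negative payment for each reward. D\"utting, Roughgarden and Talgam-Cohen \cite{DRT} asked how well simple contracts approximate optimal ones. For linear contracts the worst-case ratio is exactly the number of actions $n$, and it is logarithmic in the spread of the expected rewards or of the costs. General monotone contracts can still lose a factor of $n-1$, even under monotone likelihood ratios.

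Private information adds a second difficulty. When the agent's cost per unit of effort is private, the principal can gain by offering a menu of contracts. The worst-case gap between a single contract and a menu is $\Theta(n)$, and the best single contract is NP-hard to approximate within any constant \cite{ADLT,CCLXZ}.

In auction theory, regularity conditions on distributions make simple mechanisms constant-factor optimal \cite{HR}. We look for conditions on reward distributions that do the same for contracts. The following variant of the lower-bound instance of \cite{DRT} suggests where to look.

\begin{example}\label{ex:intro}
Action $i\in\{0,\dots,n\}$ has expected reward $2^i$ and cost $2^i-1-i/2$. First-best welfare is $1+n/2$, and no linear contract earns more than $1$. If action $i$ yields $2^n$ with probability $2^{i-n}$ and zero otherwise, then no contract at all earns more than $1$. If the rewards are deterministic, then a \emph{debt} contract, which pays $(x-D)_+$ on reward $x$, extracts almost all the welfare when $D$ is just below $1+n/2$.
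\end{example}

Linear contracts see only expected rewards, so they treat these two instances alike. Nonlinear contracts can take advantage of low noise. The difficulty is that welfare may be a tiny fraction of the reward. Even mild relative noise can then be far larger than the whole surplus being divided, and the agent may pick an action for its risk and not for its efficiency.

\subsection{Our Contributions}

We show that a bound on the noise of each action, relative to that action's own mean, is enough. Write $X$ for an action's reward and $R$ for its mean. We use three conditions:
\[
\Peak(K):\ X\le KR,\qquad
\Mom(K):\ \E[X^2]\le KR^2,\qquad
\Dev(K):\ \E|X-R|\le 2\bigl(1-\tfrac1K\bigr)R .
\]
For $K\ge2$ each implies the next. The last one only excludes rewards that resemble lottery tickets: it holds whenever the Gini coefficient of $X$ is at most $1-1/K$. None of them relates different actions to each other.

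\paragraph{The price of hidden action.}
Our main benchmark, $\OBS$, is the optimal payoff of a principal who observes the agent's action and may charge him, but does not know his cost. It is at least the payoff of any menu of randomized contracts.

\begin{theorem*}[See Sections \ref{sec:private} and \ref{sec:lower}]
Suppose the agent has finitely many actions and a private cost per unit of effort with distribution function $G$, and let $K\ge2$. A single monotone contract earns $\OBS/O(\log K)$ in each of the following cases:
\begin{itemize}
\item[(a)] all actions satisfy $\Peak(K)$, and $G$ is arbitrary;
\item[(b)] all actions satisfy $\Mom(K)$, and $G$ is log-concave;
\item[(c)] all actions satisfy $\Dev(K)$, and $z\mapsto G(\exp z)$ is log-concave.
\end{itemize}
In each case the order $\log K$ is optimal, even for menus of randomized contracts. For arbitrary $G$, no moment bound yields any finite ratio to $\OBS$.
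\end{theorem*}

Case (c) covers uniform, exponential, gamma, Weibull, lognormal and Pareto costs, as well as known costs. The guarantee is attained by a random contract that needs no knowledge of the reward distributions beyond their means and $K$. Linear contracts admit no such bound: they can lose $\Omega(n)$ with uniform costs and no noise at all \cite[Example 1]{ADLT}.

\paragraph{A reduction to nonlinear pricing.}
Imagine that the principal could contract on the \emph{expected} reward $R$, keeping $\varphi(R)$ and paying the agent the rest, with both parts nondecreasing. We call $\varphi$ a tariff. Choosing it is a pricing problem with no moral hazard. Our main technical result converts any tariff into a real contract, with a guarantee for each agent separately. It therefore applies to private information of any dimension, including private reward distributions.

\begin{theorem*}[See Section \ref{sec:simulation}]
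For every tariff $\varphi$ and $K\ge2$ there is a random monotone contract with the following property. Take any agent whose actions satisfy $\Peak(K)$ and who cannot improve on his best response to $\varphi$ by mixing actions. The contract earns from him an $\Omega(1/\log K)$ fraction of what $\varphi$ would earn.
\end{theorem*}

For concave tariffs, $\Dev(K)$ suffices and the condition on mixing is not needed. Thus under $\Dev(K)$ any finite menu of linear contracts with up-front fees can be replaced by one limited-liability contract, at a loss of $(2+o(1))\ln K$ as $K\to\infty$.

\paragraph{Debt and linear contracts.}
In the setting of \cite{DRT}, where the agent's type is known, the two most familiar contract forms suffice.

\begin{theorem*}[See Sections \ref{sec:debt} and \ref{sec:lower}]
For a known agent whose actions satisfy $\Dev(K)$, the better of debt and linear contracts approximates first-best welfare within a factor of $1+2\ln K$. Optimal contracts can lose a factor of $2\ln K-\ln\ln K-O(1)$. If all rewards have monotone hazard rate, debt alone is within a factor of $1.96$.
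\end{theorem*}

\paragraph{Discussion.}
The bad instances for monotone contracts in \cite{DRT} have actions that succeed with vanishing probability. Our results show that lottery-like rewards are unavoidable in any such instance. We note three limits. The contracts for private types are explicit but may have many pieces. The absolute constant in the general reduction is large and has not been optimized. For multi-dimensional types we compete with tariffs, and make no claim about optimal menus.

\paragraph{Organization.}
Section \ref{sec:model} defines the model and Section \ref{sec:tools} collects our tools. Section \ref{sec:debt} treats debt contracts and concave tariffs, and Section \ref{sec:simulation} treats general tariffs. Section \ref{sec:private} derives the bounds for private costs. Section \ref{sec:lower} proves the lower bounds.

\subsection{Further Related Work}

\paragraph{Approximation in contract design.}
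Balmaceda et al.~\cite{BBCS} bound the welfare lost to limited liability in terms of the number of actions and a likelihood ratio between actions. Guruganesh et al.~\cite{GSW} and Castiglioni et al.~\cite{CMG} study multi-dimensional types and menus. We use the single-parameter model of Alon et al.~\cite{ADT}. The closest positive results are in \cite{ADLT}, where linear contracts are shown to be $O(n)$-approximate in general, and constant-approximate when welfare is not concentrated on the lowest-cost types. That condition is about the types. Our case (a) leaves them unrestricted.

\paragraph{Noise, debt and robustness in economics.}
Without limited liability, noise is often harmless to risk-neutral parties \cite{LT,CGR}; see also the full-rank result in \cite{CCLXZ}. Our first theorem is an approximate version of this principle under limited liability. Innes \cite{Innes} and Gottlieb and Moreira \cite{GM} prove that debt is exactly optimal under monotonicity constraints and likelihood-ratio assumptions. Carroll \cite{Carroll} and \cite{DRT} prove max-min optimality of linear contracts in models that impose no bound on relative noise.

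\paragraph{Borrowed techniques.}
Scaling prices by a log-uniform factor, and charging revenue against the fall in the buyer's utility, comes from item pricing \cite{BBM}. Chawla, Teng and Tzamos \cite{CTT} use it to show that pricing functions within a pointwise factor $c$ have revenues within $O(\log c)$ after scaling. Related randomizations over linear contracts appear in \cite{PT}. Lemma \ref{lem:sweep} is a version of this argument. It does not suffice for the general reduction, because noise can change the expected value of a steep tariff by an unbounded factor. Section \ref{sec:steep} deals with this.

\section{The Model}\label{sec:model}

\paragraph{Agents.}
An \emph{agent}, or type, is a set of actions. Action $a$ has a cost $c_a\ge0$ and a random reward $X_a\ge0$ with mean $R_a$. Its welfare is $W_a=R_a-c_a$, and $W=\max_aW_a$ is the first-best welfare. Both parties are risk neutral. We assume throughout:
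\begin{itemize}
\item[\bf A1] There is a null action with zero cost and zero reward.
\item[\bf A2] Each agent's expected rewards are bounded, and his best responses exist. (This is automatic with finitely many actions.)
\end{itemize}
An agent satisfies $\Peak(K)$, $\Mom(K)$ or $\Dev(K)$ if all his actions do. Since $\E|X-R|=2(R-\E\min\{X,R\})$, condition $\Dev(K)$ says that $\E\min\{X,R\}\ge R/K$.

\paragraph{Contracts.}
A contract pays the agent $t(x)\ge0$ on reward $x$. We usually describe it by the principal's \emph{share} $s(x)=x-t(x)$. It is \emph{doubly monotone} if its share belongs to
\[
\cS=\{s:\ s(0)=0,\ \ 0\le s(y)-s(x)\le y-x\ \text{ for all }0\le x\le y\}.
\]
Examples are the linear contracts $\ell_\gamma(x)=\gamma x$ for $\gamma\in[0,1]$, and the debt contracts $d_D(x)=\min\{x,D\}$ for $D\ge0$. A contract is \emph{convex} if $t$ is convex, that is, if $s$ is concave.

The agent's utility is $U(s)=\max_a\{W_a-\E s(X_a)\}\ge0$. The principal's payoff is $V(s)=\E s(X_a)$, where $a$ is the maximizer the agent chooses. Note that $V\ge0$ on $\cS$. Our guarantees hold for every measurable tie-breaking rule. A \emph{random contract} is drawn and announced before the agent acts. For any prior over agents, some realization of a random contract earns at least its average, so randomness is only needed for robustness.

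\paragraph{Tariffs.}
A \emph{tariff} is a function $\varphi\in\cS$ that is applied to $R_a$ in place of $X_a$. An action $a^*$ is a \emph{response} to $\varphi$ if it maximizes $W_a-\varphi(R_a)$. Given a response, we always write
\[
P=\varphi(R_{a^*}),\qquad u=W_{a^*}-P\ge 0 .
\]
The response is \emph{stable} if mixing does not help: for all actions $a,b$ and $\beta\in[0,1]$,
\begin{equation}\label{eq:stable}
\beta W_a+(1-\beta)W_b\le u+\varphi\bigl(\beta R_a+(1-\beta)R_b\bigr).
\end{equation}
All responses are stable if costs are convex, meaning that every mixture is matched by an action with the same mean and no greater cost.

\paragraph{Single-parameter settings.}
Here there are finitely many actions, including the null action. Action $a$ takes effort $e_a\ge0$ and costs $\theta e_a$. The type $\theta>0$ is private and has distribution function $G$. The rewards $X_a$ do not depend on $\theta$.

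Let $\OPT$ be the supremum of the principal's expected payoff over menus of random contracts. Let $\OBS$ be the supremum over \emph{observable-action menus}. An item of such a menu is an enforceable lottery over actions together with a payment of either sign, and the agent may decline all items. We have $\OPT\le\OBS$, because the principal can offer as items the lotteries and expected payments that the types obtain under a hidden-action menu. A known agent with finitely many actions corresponds to a point mass $G$, and then $\OBS=W$.

\section{Properties of Scaled Contracts}\label{sec:tools}

As the principal scales up her share, the agent cannot lose utility quickly unless he is paying her a lot.

\begin{lemma}\label{lem:sweep}
Let $s_\lambda\in\cS$ for $\lambda\in[\lambda_0,\lambda_1]$, where $\lambda_0>0$. Suppose that for every $x$, $s_\lambda(x)$ is nondecreasing in $\lambda$ and $s_\lambda(x)/\lambda$ is nonincreasing in $\lambda$. Then for every agent,
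\[
\int_{\lambda_0}^{\lambda_1}V(s_\lambda)\,\frac{d\lambda}{\lambda}\ \ge\ U(s_{\lambda_0})-U(s_{\lambda_1}).
\]
\end{lemma}

\begin{proof}
Let $\lambda<\lambda'$. Under $s_{\lambda'}$ the agent can take the action that he takes under $s_\lambda$, so
\[
0\le U(s_\lambda)-U(s_{\lambda'})\le(\lambda'-\lambda)\,V(s_\lambda)/\lambda .
\]
By A2, $V$ is bounded. Hence $\lambda\mapsto U(s_\lambda)$ is Lipschitz, with derivative at least $-V(s_\lambda)/\lambda$ almost everywhere. Now integrate.
\end{proof}

Since $U(\ell_1)=0$, the lemma gives
\begin{equation}\label{eq:linear}
U(\ell_{1/K})\le\int_{1/K}^1V(\ell_\gamma)\,\frac{d\gamma}{\gamma}.
\end{equation}

\begin{observation}\label{obs:concave}
If $s\in\cS$ is concave and $X$ satisfies $\Dev(K)$, then $s(R)/K\le\E s(X)\le s(R)$.
\end{observation}

\begin{proof}
The upper bound is Jensen's inequality. For $R>0$, concavity and monotonicity give $s(x)\ge s(R)\min\{x,R\}/R$, and the lower bound follows.
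\end{proof}

\begin{observation}\label{obs:quadratic}
For $y\ge0$, $D>0$ and $\beta\in[0,1]$, we have $\min\{y,D\}\ge\beta y-\beta^2y^2/(4D)$.
\end{observation}

This holds because $z-z^2/(4D)\le\min\{z,D\}$ for $z=\beta y$. Taking $D=R$ and $\beta=2/K$ shows that $\Mom(K)$ implies $\Dev(K)$ for $K\ge2$. Clearly $\Peak(K)$ implies $\Mom(K)$.

\section{Approximation Guarantees of Debt and Convex Contracts}\label{sec:debt}

\subsection{A Known Agent}

Let $\DEBT=\sup_DV(d_D)$ and $\LIN=\sup_\gamma V(\ell_\gamma)$.

\begin{theorem}\label{thm:debt}
If the agent satisfies $\Dev(K)$ with $K\ge1$, then
\[
W\le(1+\ln K)\cdot\DEBT+\ln K\cdot\LIN .
\]
If every reward distribution has monotone (nondecreasing) hazard rate, then $W\le1.96\cdot\DEBT$.
\end{theorem}

\begin{proof}
Fix $v>\DEBT$. We have $U(d_v)\ge W-v$. So Lemma \ref{lem:sweep}, applied to debt contracts, gives for every $k\ge1$
\begin{equation}\label{eq:debt}
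W\le(1+\ln k)\,v+U(d_{kv}).
\end{equation}
Let $a$ be the action chosen under $d_{Kv}$. By Observation \ref{obs:concave}, $v>V(d_{Kv})\ge\min\{R_a/K,v\}$. Therefore $V(d_{Kv})\ge R_a/K$, and by \eqref{eq:linear},
\[
U(d_{Kv})\le W_a-R_a/K\le U(\ell_{1/K})\le\ln K\cdot\LIN .
\]
Substituting into \eqref{eq:debt} and letting $v\downarrow\DEBT$ proves the first bound.

For the second we use a standard fact \cite{BP}: if $X\ge0$ has monotone hazard rate and mean $R>0$, then $\E(X-D)_+\le R\exp(-D/R)$ for all $D\ge0$. Choose units so that $v=1$, and let $a$ be the action chosen under $d_2$. If $R_a=0$ then $U(d_2)=0$. Otherwise $1>V(d_2)\ge R_a(1-\exp(-2/R_a))$. The right side increases in $R_a$ and exceeds $1$ at $R_a=1.26$, so $R_a<1.26$. Hence $U(d_2)\le\E(X_a-2)_+\le1.26\exp(-2/1.26)<0.26$. By \eqref{eq:debt}, $W<(1.26+\ln2)\,v<1.96\,v$.
\end{proof}

\subsection{Concave Tariffs}

For $K>1$ let $\rho=\rho(K)>1$ solve $\rho-\ln\rho=1+2\ln K$. Then $\rho\to1$ as $K\to1$, and $\rho=(2+o(1))\ln K$ as $K\to\infty$.

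\begin{theorem}\label{thm:concave}
For every concave tariff $\varphi$ and $K>1$ there is a random convex, doubly monotone contract with the following property. For every agent satisfying $\Dev(K)$ and every response $a^*$ to $\varphi$, its expected payoff is at least $\varphi(R_{a^*})/\rho(K)$.
\end{theorem}

\begin{proof}
Let $s_\lambda(x)=\min\{x,\lambda\varphi(x)\}$, which is concave and lies in $\cS$. Observation \ref{obs:concave} gives $U(s_{1/\rho})\ge u+(1-1/\rho)P$. It also gives $\E s_K(X_a)\ge\min\{R_a/K,\varphi(R_a)\}$ for every action $a$, so
\[
U(s_K)\le\max\{U(\ell_{1/K}),u\}\le U(\ell_{1/K})+u .
\]
By Lemma \ref{lem:sweep} and \eqref{eq:linear},
\[
\int_{1/\rho}^{K}V(s_\lambda)\,\frac{d\lambda}{\lambda}+\int_{1/K}^{1}V(\ell_\gamma)\,\frac{d\gamma}{\gamma}\ \ge\ \Bigl(1-\frac1\rho\Bigr)P .
\]
The left side integrates $V$ against a measure on contracts of total mass $\ln\rho+2\ln K=\rho-1$. Normalizing this measure gives the random contract.
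\end{proof}

Consider a finite menu of payment rules $\alpha_kx-f_k$, with $\alpha_k\in[0,1]$ and fees $f_k\ge0$, which the agent may decline. Such a menu ignores limited liability. It acts as the concave tariff $\varphi(R)=\min\{R,\min_k(f_k+(1-\alpha_k)R)\}$, so we obtain the following.

\begin{corollary}
For every such menu and every prior over agents satisfying $\Dev(K)$ with $K>1$, a single convex limited-liability contract earns a $1/\rho(K)$ fraction of the menu's expected payoff.
\end{corollary}

\section{Beyond Concave Tariffs}\label{sec:simulation}

\begin{theorem}[Simulation]\label{thm:simulation}
For every tariff $\varphi$ and $K\ge2$ there is a random doubly monotone contract with the following property. For every agent satisfying $\Peak(K)$ and every stable response $a^*$ to $\varphi$, its expected payoff is at least
\[
\frac{\varphi(R_{a^*})}{4096\ln(16K^3)} .
\]
\end{theorem}

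\begin{theorem}\label{thm:moment}
For every tariff $\varphi$ such that $\varphi(R)/R^2$ is nonincreasing, and every $K\ge2$, there is a random doubly monotone contract with the following property. For every agent satisfying $\Mom(K)$ and every response $a^*$ to $\varphi$, its expected payoff is at least $\varphi(R_{a^*})/(6\ln(384K^3))$.
\end{theorem}

Fix $\varphi$ and $K\ge2$, and let $\Lambda=16K^2$. Consider an agent and a response $a^*$. We may assume $P>0$. Call an action $b$ \emph{good} if $W_b\ge u+P/2$. The response $a^*$ is good. Since $W_b-\varphi(R_b)\le u$, every good action satisfies
\begin{equation}\label{eq:good}
R_b\ge\varphi(R_b)\ge P/2 .
\end{equation}
Call the agent \emph{flat} if $\varphi(R_b/(2K))\ge P/\Lambda$ for every good action $b$, and \emph{steep} otherwise. We construct one random contract for each case. Both depend only on $\varphi$ and $K$.

\subsection{Flat Agents}

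For flat agents we stretch the tariff by a factor of $K$, so that noise cannot overcharge $a^*$, and then scale it at random. Define
\[
s_\lambda(x)=\min_{0\le y\le x}\{\lambda\varphi(y/K)+x-y\}=\min_{z\ge0}\{\lambda\varphi((x-z)_+/K)+z\}.
\]
The first expression shows that $s_\lambda(0)=0$ and that $x-s_\lambda(x)$ is nondecreasing. The second shows that $s_\lambda$ is nondecreasing. So $s_\lambda\in\cS$, and the family satisfies the hypotheses of Lemma \ref{lem:sweep}. The \emph{stretched contract} is $s_\lambda$ with $\lambda$ log-uniform on $[1/8,\,3K\Lambda]$.

\begin{lemma}\label{lem:flat}
Suppose the agent is flat and satisfies $\Mom(K)$, and that $\E\varphi(X_{a^*}/K)\le2P$. Then the stretched contract has expected payoff at least $P/(6\ln(384K^3))$.
\end{lemma}

\begin{proof}
The range of $\lambda$ has logarithmic length $\ln(384K^3)$. So it suffices to show that $\int V(s_\lambda)\,d\lambda/\lambda\ge3P/16$ over this range.

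Since $s_\lambda(x)\le\lambda\varphi(x/K)$, we have $U(s_{1/8})\ge W_{a^*}-P/4=u+3P/4$. If $U(s_{3K\Lambda})<u+P/2$, then Lemma \ref{lem:sweep} shows that the integral is at least $P/4$.

Otherwise, take any $\lambda\in[K\Lambda,3K\Lambda]$ and let $b$ be the action chosen under $s_\lambda$. Then $W_b\ge U(s_\lambda)\ge u+P/2$, so $b$ is good. Considering $y\le R_b/2$ and $y>R_b/2$ separately in the definition of $s_\lambda$, and using flatness, we get
\[
s_\lambda(x)\ge\min\{(x-R_b/2)_+,\ \lambda\varphi(R_b/(2K))\}\ge\min\{(x-R_b/2)_+,\ KP\}.
\]
The variable $Y=(X_b-R_b/2)_+$ has $\E Y\ge R_b/2$ and $\E Y^2\le KR_b^2$. Apply Observation \ref{obs:quadratic} with $D=KP$ and $\beta=P/(2R_b)$, which is at most $1$ by \eqref{eq:good}. This gives $V(s_\lambda)\ge P/4-P/16=3P/16$. The interval $[K\Lambda,3K\Lambda]$ has logarithmic length $\ln3>1$, which completes the proof.
\end{proof}

\subsection{Steep Agents}\label{sec:steep}

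A steep agent has a good action just above a sharp rise of the tariff. Stretching moves that rise out of his reach. We will use stability to show that he pays a \emph{linear} charge at the scale of the rise. The sharper the rise, the more he pays, so the less often we need to post that charge. This trade-off lets one random contract serve all rises together.

\paragraph{Levels.}
For an integer $j$ let $r_j=\min\{R:\varphi(R)=2^j\}$, with $r_j=\infty$ if this value is never attained. Call $j$ a \emph{level} if $r_j<\infty$. For each level define
\[
r_j^+=\min\{r_{j+3},\,2Kr_j\},\qquad
\omega_j=\ln\frac{r_j^+}{r_j}\in(0,\ln 2K],\qquad
\Delta_j=\frac{2^{j-1}}{1-r_j/r_j^+}.
\]
Since $\varphi$ is $1$-Lipschitz, $r_j\ge2^j$ and $r_j^+-r_j\ge2^j$. Writing $\Delta_j=2^{j-1}+2^{j-1}r_j/(r_j^+-r_j)$, we get
\begin{equation}\label{eq:delta}
2^{j-1}\le\Delta_j\le r_j .
\end{equation}
The elementary bounds $1+\omega/2\le\omega/(1-\exp(-\omega))\le1+\omega$ give
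\begin{equation}\label{eq:omega}
2^{j-2}(\omega_j+2)\le\omega_j\Delta_j\le2^{j-1}(1+\omega_j).
\end{equation}
The \emph{tranche} of level $j$ is
\[
h_j(x)=\min\{(x-r_j/4)_+,\ Kr_j/2\}.
\]
It has slope $1$ on a subinterval of $[r_j/4,Kr_j]$ and slope $0$ elsewhere.

\paragraph{The tranche contract.}
Let $Q=8K^2$ and $Z=3\ln(2KQ)=3\ln(16K^3)$. Level $j$ lies in \emph{window} $k\in\mathbb Z$ if $Q^k\le r_j<Q^{k+1}$. For the levels in window $k$, the intervals $[r_j,r_j^+)$ lie in $[Q^k,2KQ^{k+1})$ and cover each point at most three times. So their $\omega_j$ sum to at most $Z$, and the following procedure is well defined.
\begin{enumerate}
\item Choose either the even windows or the odd windows, with equal probability.
\item Independently in each chosen window, select at most one level, taking level $j$ with probability $\omega_j/Z$.
\item Independently for each selected level $j$, draw $\gamma_j$ log-uniformly from $[\Delta_j/(4r_j^+),\ \Delta_j/r_j]$.
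\item Use the share $s=\sum_{j\text{ selected}}\gamma_jh_j$.
\end{enumerate}
Two selected levels $i<j$ are separated by a full window, so
\begin{equation}\label{eq:separated}
r_j>Qr_i,\qquad\text{and hence}\qquad r_j/4>Kr_i^+ .
\end{equation}
Thus the selected tranches increase on disjoint intervals. By \eqref{eq:delta} each $\gamma_j\le1$, so $s\in\cS$.

\begin{lemma}\label{lem:steep}
Suppose the agent is steep and satisfies $\Peak(K)$, and that $a^*$ is stable. Then the tranche contract has expected payoff at least $P/(2048\ln(16K^3))$.
\end{lemma}

\begin{proof}
Let $b$ be a good action with
\begin{equation}\label{eq:steep}
\varphi(R_b/(2K))<P/\Lambda .
\end{equation}
We may assume $R_b\le R_{a^*}$, since otherwise we can take $b=a^*$. Then $P/2\le\varphi(R_b)\le P$. Let $j$ be the integer with $2^{j+2}\le P<2^{j+3}$. We have $2^j<\varphi(R_b)<2^{j+3}$ and $\varphi(R_b/(2K))<2^j$. So $j$ is a level and
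\[
r_j<R_b<r_j^+ .
\]
We first show that the agent loses much welfare by retreating below the rise.

\begin{claim}\label{cla:gap}
Every action $a$ with $R_a\le r_j/2$ has $W_a\le W_b-\Delta_j$.
\end{claim}

\begin{proof}[Proof of Claim \ref{cla:gap}]
Mix $a$ and $b$ with weight $\beta=(R_b-r_j)/(R_b-R_a)$ on $a$. The mixture has mean $r_j$. By \eqref{eq:stable} and the goodness of $b$,
\[
W_b-\beta(W_b-W_a)\le u+2^j\le W_b-P/2+2^j\le W_b-2^j .
\]
Since $R_a\le R_b/2$, we have $0<\beta\le2(1-r_j/R_b)\le2(1-r_j/r_j^+)$. Hence $W_b-W_a\ge2^j/\beta\ge\Delta_j$.
\end{proof}

Condition on level $j$ being selected, which has probability $\omega_j/(2Z)$. Write $s=s'+\gamma_jh_j$, where $s'$ is the sum over the other selected levels and is independent of $\gamma_j$. Call $s'$ \emph{light} if it charges action $b$ at most $\Delta_j/2$ in expectation over $X_b$.

\begin{claim}\label{cla:light}
The conditional probability that $s'$ is light is at least $1/2$.
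\end{claim}

\begin{proof}[Proof of Claim \ref{cla:light}]
A selected level $i>j$ charges $b$ nothing, because $X_b\le KR_b<Kr_j^+<r_i/4$ by \eqref{eq:separated}.

A level $i<j$ is selected with conditional probability at most $\omega_i/Z$, and then charges at most $\gamma_iKr_i/2\le K\Delta_i/2$. By \eqref{eq:omega} and $1+\omega_i\le Z$, its expected charge is at most $2^iK/4$. Moreover, it can be selected only if $r_i<r_j/Q\le R_b/(2K)$, and then $2^i<P/\Lambda$ by \eqref{eq:steep}. Summing the geometric series, the total expected charge is at most
\[
\frac{KP}{2\Lambda}\le\frac{P}{64}<2^{j-3}\le\frac{\Delta_j}{4}.
\]
The claim follows from Markov's inequality.
\end{proof}

Let $\underline\gamma=\Delta_j/(4r_j^+)$ and $\overline\gamma=\Delta_j/r_j$.

\begin{claim}\label{cla:earn}
If $s'$ is light, then $\int_{\underline\gamma}^{\overline\gamma}V(s'+\gamma h_j)\,d\gamma/\gamma\ge3\Delta_j/16$.
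\end{claim}

\begin{proof}[Proof of Claim \ref{cla:earn}]
Since $h_j(x)\le x$, action $b$ guarantees
\[
U(s'+\underline\gamma h_j)\ge W_b-\Delta_j/2-\underline\gamma R_b\ge W_b-3\Delta_j/4 .
\]
If $U(s'+\overline\gamma h_j)\le W_b-\Delta_j$, then Lemma \ref{lem:sweep} shows that the integral is at least $\Delta_j/4$.

Otherwise, for every $\gamma\in[\underline\gamma,\overline\gamma]$ the chosen action $a$ has $W_a\ge U(s'+\gamma h_j)>W_b-\Delta_j$. By Claim \ref{cla:gap}, $R_a>r_j/2$. Let $\beta=r_j/(2R_a)<1$. By $\Peak(K)$ we have $\beta X_a\le Kr_j/2$, so $h_j(X_a)\ge\beta(X_a-r_j/4)_+$. Thus
\[
\E h_j(X_a)\ge\beta(R_a-r_j/4)\ge\beta R_a/2=r_j/4 .
\]
So $V(s'+\gamma h_j)\ge\gamma r_j/4$ throughout, and the integral is at least $(\overline\gamma-\underline\gamma)r_j/4\ge3\Delta_j/16$.
\end{proof}

The range of $\gamma_j$ has logarithmic length $\omega_j+\ln4<\omega_j+2$, and payoffs are never negative. By Claims \ref{cla:light} and \ref{cla:earn} and by \eqref{eq:omega}, the expected payoff is at least
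\[
\frac{\omega_j}{2Z}\cdot\frac12\cdot\frac{3\Delta_j}{16(\omega_j+2)}\ \ge\ \frac{3\cdot2^{j-2}}{64Z}\ \ge\ \frac{3P}{2048Z}=\frac{P}{2048\ln(16K^3)} .\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems \ref{thm:simulation} and \ref{thm:moment}}

\begin{proof}[Proof of Theorem \ref{thm:simulation}]
Use the stretched contract or the tranche contract with equal probability. Condition $\Peak(K)$ implies both $\Mom(K)$ and $\varphi(X_{a^*}/K)\le P$. So Lemma \ref{lem:flat} applies if the agent is flat, and Lemma \ref{lem:steep} applies if he is steep.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moment}]
Use the stretched contract. By \eqref{eq:good}, every good action $b$ has $\varphi(R_b/(2K))\ge\varphi(R_b)/(4K^2)\ge P/\Lambda$, so the agent is flat. Also $\varphi(x/K)\le P\cdot(1+x^2/(KR_{a^*})^2)$ for all $x$, so $\E\varphi(X_{a^*}/K)\le2P$. Now apply Lemma \ref{lem:flat}.
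\end{proof}

\section{Approximation Guarantees with Private Costs}\label{sec:private}

\begin{theorem}\label{thm:private}
Consider a single-parameter setting and $K\ge2$, and suppose that one of the following holds:
\begin{itemize}
\item[(a)] all actions satisfy $\Peak(K)$;
\item[(b)] all actions satisfy $\Mom(K)$, and $\ln G$ is concave;
\item[(c)] all actions satisfy $\Dev(K)$, and $z\mapsto\ln G(\exp z)$ is concave.
\end{itemize}
Then there is a random doubly monotone contract, depending only on $K$, $G$ and the pairs $(R_a,e_a)$, with expected payoff at least $\OBS/O(\log K)$. The implied constant is absolute. In case (c) the contract is convex and the factor is $\rho(K)$.
\end{theorem}

Concave functions may take the value $-\infty$. By averaging, some deterministic contract achieves the same bound. To prove the theorem, we first find a tariff that earns at least $\OBS$ with stable responses.

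\subsection{The Optimal Tariff}

This step is standard screening theory \cite{BM,Wilson}; compare the virtual-welfare bound in \cite{ADLT}. We include it because we allow arbitrary $G$.

Let $\hat e(R)$ be the lower convex envelope of the points $(R_a,e_a)$. Its vertices are actions, with expected rewards $0=R_0<R_1<\dots<R_N$. Its slopes on the segments $(R_{i-1},R_i]$ are $0\le\sigma_1<\dots<\sigma_N$. Define
\[
\Pi_i=\sup_{p\ge0}\,(1-p\sigma_i)\,G(p).
\]
This is the best profit per unit of reward on segment $i$ from posting a wage $p$ per unit of effort. It is nonincreasing in $i$. Let $N'$ be the number of segments with $\Pi_i>0$.

For $i\le N'$ with $\sigma_i>0$, the supremum is attained because $G$ is upper semicontinuous. Let $p_i$ be a maximizer, and set $m_i=1-p_i\sigma_i>0$ and $q_i=G(p_i)>0$. If $\sigma_1=0$, set $p_1=\infty$ and $m_1=q_1=1$. Let $m(R)=m_i$ and $q(R)=q_i$ on $(R_{i-1},R_i]$, and let both functions vanish beyond $R_{N'}$.

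\begin{lemma}\label{lem:tariff}
Let $\varphi(R)=\int_0^Rm(y)\,dy$. Almost every type $\theta$ has a stable response to $\varphi$, whose expected reward $R(\theta)$ satisfies $\Pr[R(\theta)\ge R]=q(R)$ for all $R>0$. Moreover,
\[
\OBS\le\int_0^\infty m(R)q(R)\,dR=\E\,\varphi(R(\theta)).
\]
\end{lemma}

\begin{proof}
The wages $p_i$ are nonincreasing. To see this, let $i<k\le N'$ with $\sigma_i>0$. The wage $p_i$ maximizes $(1/\sigma_i-p)G(p)$, and likewise for $k$. Adding the two optimality inequalities gives $q_i\ge q_k$. If $p_k>p_i$, then $p_i$ would be strictly better than $p_k$ on segment $k$, a contradiction.

Now consider the function $R-\theta\hat e(R)-\varphi(R)$. It bounds type $\theta$'s utility from any mixture with mean $R$, with equality for the vertex actions. On segment $i\le N'$ its slope is $(p_i-\theta)\sigma_i$, or $0$ if $\sigma_i=0$. On segment $i>N'$ its slope is $1-\theta\sigma_i$, which is almost surely non-positive since $\Pi_i=0$. So it is maximized at $R(\theta)=R_I$, where $I$ is the number of $i\le N'$ with $\theta\le p_i$. This vertex is a stable response and has the stated distribution. The equality in the lemma follows.

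For the inequality, fix an observable-action menu. Closing it if necessary, let $e(\theta)$ be the expected effort chosen by type $\theta$, for every $\theta>0$. The agent's utility is a non-negative convex function of $\theta$ with subgradient $-e(\theta)$. So $e$ is nonincreasing, and type $\theta$ is paid at least
\[
\theta e(\theta)+\int_\theta^\infty e(z)\,dz=\int_0^{e(\theta)}p(y)\,dy,\qquad\text{where }p(y)=\sup\{z:e(z)\ge y\}
\]
and $\sup\emptyset=0$. Let $\kappa(y)=1/\sigma_i$ for $y\in(\hat e(R_{i-1}),\hat e(R_i)]$, and $\kappa(y)=0$ beyond $\hat e(R_N)$. Let $B=R_1$ if $\sigma_1=0$, and $B=0$ otherwise. The expected reward from type $\theta$ is at most $B+\int_0^{e(\theta)}\kappa(y)\,dy$. Since $e(\theta)\ge y$ implies $\theta\le p(y)$, the principal's expected payoff is at most
\[
B+\int_0^\infty(\kappa(y)-p(y))_+\,G(p(y))\,dy\ \le\ \sum_{i\le N}(R_i-R_{i-1})\,\Pi_i=\int_0^\infty m(R)q(R)\,dR .\qedhere
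\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:private}}

\paragraph{Case (a).}
Apply Theorem \ref{thm:simulation} to the tariff of Lemma \ref{lem:tariff}, and take expectations over $\theta$.

\paragraph{Case (c).}
By Theorem \ref{thm:concave}, it suffices to show that this tariff is concave, that is, $m_k\le m_i$ for $i<k\le N'$. This is clear if $\sigma_i=0$ or $p_i=p_k$, so suppose that $0<p_k<p_i<\infty$. Let $H(z)=\ln G(\exp z)$. The point $\ln p_i$ maximizes $\ln(1-\sigma_i\exp z)+H(z)$. The first term is differentiable there, so $(1-m_i)/m_i$ is a supergradient of $H$ at $\ln p_i$. The same holds for $k$. Supergradients of a concave function are nonincreasing, so $(1-m_k)/m_k\ge(1-m_i)/m_i$, as required.

\paragraph{Case (b).}
We lower the tariff until it grows at most quadratically. Let
\[
\tilde m(R)=\min_{0<R'\le R}m(R')\,\frac{R}{R'},\qquad\tilde\varphi(R)=\int_0^R\tilde m(y)\,dy .
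\]
The minimum is attained at $R$ or at a vertex. We have $0\le\tilde m\le m$, and $\tilde m(R)/R$ is nonincreasing. So $\tilde\varphi$ is a tariff and $\tilde\varphi(R)/R^2$ is nonincreasing. Since $\varphi-\tilde\varphi$ is nondecreasing, almost every type $\theta$ has a response to $\tilde\varphi$ with expected reward at least $R(\theta)$. These responses earn at least $\int f$ in expectation, where $f=\tilde mq$. By Theorem \ref{thm:moment} and Lemma \ref{lem:tariff}, the next claim finishes the proof.

\begin{claim}\label{cla:five}
If $\ln G$ is concave, then $\int mq\le5\int f$.
\end{claim}

\begin{proof}
Let $i\le k\le N'$. If $\sigma_i>0$, the optimality of $p_i$ makes $\sigma_i/m_i$ a supergradient of $\ln G$ at $p_i$. Also $(p_i-p_k)\sigma_i\ge p_i\sigma_i-p_k\sigma_k=m_k-m_i$. Hence
\begin{equation}\label{eq:logconcave}
q_k\le q_i\exp(1-m_k/m_i).
\end{equation}
If $\sigma_i=0$, then $m_i=q_i=1$ and \eqref{eq:logconcave} is trivial.

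Fix $R\in(0,R_{N'}]$, and let $R/z$, with $z\ge1$, attain the minimum that defines $\tilde m(R)$. Then $\tilde m(R/z)=m(R/z)$, and $y=m(R)/m(R/z)$ is at least $z$. The function $y\exp(1-y)$ decreases on $[1,\infty)$, so \eqref{eq:logconcave} gives
\[
m(R)q(R)\le f(R/z)\,y\exp(1-y)\le zf(R/z)\exp(1-z)=zf(R/z)\int_z^\infty\exp(1-v)\,dv .
\]
Since $f(R)/R$ is nonincreasing, $vf(R/v)$ is nondecreasing in $v$. Therefore
\[
m(R)q(R)\le\int_1^\infty vf(R/v)\exp(1-v)\,dv .
\]
Integrating over $R$ yields $\int mq\le\int f\cdot\int_1^\infty v^2\exp(1-v)\,dv=5\int f$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Bounds in the Noise Parameter}

The logarithm is necessary already for a known agent. A point mass $G$ meets the conditions on $G$ in all three cases of Theorem \ref{thm:private}.

\begin{theorem}\label{thm:lower}
Among known agents with finitely many actions, the supremum of $W/\OPT$ is
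\begin{itemize}
\item[(a)] at least $1+\ln K$ under $\Peak(K)$, for every $K>1$;
\item[(b)] at least $2\ln K-\ln\ln K-O(1)$ under $\Dev(K)$, as $K\to\infty$.
\end{itemize}
The same bounds hold for the ratio between $\OPT$ and the best payoff of a doubly monotone contract.
\end{theorem}

We adapt the equal-revenue construction of \cite{DRT}. Given $\epsilon\ge0$ and $1=y_0<\dots<y_n=M$, the \emph{chain} has the null action and actions $0,\dots,n$. Action $i$ yields $\epsilon+M$ with probability $y_i/M$, and $\epsilon$ otherwise. The costs are $c_0=0$ and $c_i=c_{i-1}+(y_i-y_{i-1})(1-1/y_i)$.

\begin{lemma}\label{lem:chain}
In the chain, $W=W_n=1+\epsilon+\sum_{i=1}^n(1-y_{i-1}/y_i)$ and $\OPT\le1+\epsilon$.
\end{lemma}

\begin{proof}
The welfare formula follows from $R_i=\epsilon+y_i$. A contract $t$ pays action $i$ an expected $t(\epsilon)+\alpha y_i$, where $\alpha=(t(\epsilon+M)-t(\epsilon))/M$. If the agent takes action $i\ge1$, then he weakly prefers it to $i-1$, so $\alpha\ge1-1/y_i$. The principal then earns at most $\epsilon+(1-\alpha)y_i\le1+\epsilon$. The remaining actions have expected reward at most $1+\epsilon$.
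\end{proof}

If the $y_i$ include a fine geometric grid on an interval $[y,y']$, that grid contributes nearly $\ln(y'/y)$ to $W$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For (a), take $\epsilon=0$, $M=K$ and a fine grid on $[1,K]$. Then $X_i\le K\le KR_i$, and $W$ approaches $1+\ln K$.

For (b), take $\epsilon=1/\ln K$, $M=K^2$ and fine grids on $[1,\epsilon K/2]$ and $[K,K^2]$. We have $\E\min\{X_i,R_i\}=\epsilon+y_i^2/M$. On the first grid this is at least $\epsilon\ge R_i/K$. On the second it is at least $\epsilon+y_i/K\ge R_i/K$. So $\Dev(K)$ holds, and
\[
\frac{W}{\OPT}\ge\frac{\ln(\epsilon K/2)+\ln K}{1+\epsilon}\ge2\ln K-\ln\ln K-O(1).
\]

For the last statement, replace the deterministic reward $\epsilon+M$ of action $n$ by $\epsilon+M\pm\zeta$ with equal probabilities. For small $\zeta$ the noise conditions still hold. Paying $c_n+\zeta$ for these two rewards, and nothing otherwise, earns $W-\zeta$. A doubly monotone contract is $1$-Lipschitz, so its expected payment for action $n$ changes by at most $\zeta$. The proof of Lemma \ref{lem:chain} then bounds its payoff by $1+\epsilon+o(1)$ as $\zeta\to0$.
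\end{proof}

The chain also shows that $\Dev$ is the right condition for known agents. On any class of distributions closed under scaling and under reducing risk, optimal contracts guarantee a constant fraction of first-best welfare if and only if debt and linear contracts do.

\begin{corollary}
Let $\mathcal F$ be a class of reward distributions closed under scaling and mean-preserving contraction. Let $K\in[1,\infty]$ be the supremum of $R/\E\min\{X,R\}$ over its nonzero members. Among known agents with rewards in $\mathcal F$, the suprema of $W/\OPT$ and of $W/\max\{\DEBT,\LIN\}$ both lie between $\frac12\ln K$ and $1+2\ln K$.
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{thm:debt}. For the lower bound we may assume $K>2$. Take $X\in\mathcal F$ with mean $1$ and $\E\min\{X,1\}=1/k$, where $k>2$. Then $p=\Pr[X>1]\in(0,1/k]$, and
\[
\E[X\mid X\le1]=\frac{1/k-p}{1-p}\le\frac1k,\qquad\E[X\mid X>1]=1+\frac{1-1/k}{p}\ge k .
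\]
Every distribution on $[1/k,k]$ with mean $1$ is a contraction of the mean-one distribution on these two values, which is in turn a contraction of $X$. So $\mathcal F$ contains the rewards of the chain with $\epsilon=1$ and $M=k-1$. With a fine grid, Lemma \ref{lem:chain} gives a ratio approaching $(2+\ln(k-1))/2\ge\frac12\ln k$. Now let $k$ approach $K$.
\end{proof}

\subsection{Moment Bounds Do Not Suffice for Arbitrary Costs}

Finally we show that $\Peak(K)$ cannot be weakened to a moment condition in Theorem \ref{thm:private}(a).

\begin{theorem}\label{thm:tails}
For every $n\ge3$, $r\ge1$ and $\zeta>0$, there is a single-parameter setting with $n$ types and $2n$ actions in which every non-null action satisfies $\E|X_a/R_a-1|^r\le\zeta$, and yet $\OBS\ge(n/5)\cdot\OPT$.
\end{theorem}

\begin{proof}
Fix $n$; all asymptotics are as $\eta\to0$. The types are $\theta_k=1-\eta^{2(n+1-k)}$ for $k=1,\dots,n$, and we set $\theta_0=1$. Let $R_k=n^k$. Besides the null action there are two kinds of actions.
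\begin{itemize}
\item For $k<n$, action $b_k$ has deterministic reward $y_k=(R_k-\eta R_{k+1})/(1-\eta)\in(0,R_k)$ and effort $y_k/\theta_k$.
\item For $k\le n$, action $a_k$ has mean $R_k$ and effort $R_k/\theta_{k-1}$. The reward of $a_n$ is deterministic. For $k<n$, the reward of $a_k$ is $y_k$ with probability $1-\eta$, and is drawn as for $a_{k+1}$ with probability $\eta$.
\end{itemize}
Each ratio $X_a/R_a$ is at most $n^n$ and tends to $1$ in probability. So the moment condition holds for small $\eta$.

Let $w_k=R_k(1-\theta_k/\theta_{k-1})=(1+o(1))(1-\theta_k)R_k$ be the welfare of $a_k$ for type $k$. Then $w_k=O(\eta^2)\,w_{k+1}$. For type $k$, action $b_k$ has zero welfare and actions with larger index have non-positive welfare. Actions with smaller index have welfare at most $(1-\theta_k)R_{k-1}=(1/n+o(1))w_k$. Give type $k$ probability $\mu/w_k$, where $\mu$ is the normalizing constant.

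With observable actions, offer each $a_k$ for a payment of $R_k-w_k/2$. Type $k$ gets $w_k/2$ from his own item and less from every other. Hence $\OBS\ge\mu n/2$.

With hidden actions, consider a contract under which type $k<n$ takes $a_k$ and has utility $u\ge0$. Write $T(a)$ for the expected payment to action $a$. Then $T(a_k)=u+R_k-w_k$ and $T(b_k)\le u+y_k$. So
\[
\eta\,T(a_{k+1})=T(a_k)-(1-\eta)T(b_k)\ge\eta R_{k+1}-w_k .
\]
Under this contract, type $k+1$ can take $a_{k+1}$ and get at least $w_{k+1}-w_k/\eta=(1-o(1))w_{k+1}$.

Now fix a menu of random contracts. Let $\pi_k$ be the probability that type $k$ takes $a_k$, and set $\pi_0=0$. By choosing the item of type $k-1$, type $k\ge2$ secures utility at least $(\pi_{k-1}-o(1))w_k$. The same bound is trivial for $k=1$. The welfare that type $k$ generates is at most $(\pi_k+1/n+o(1))w_k$. The principal's payoff is welfare minus the agent's utility, so it is at most
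\[
\mu\sum_{k=1}^n\Bigl(\pi_k-\pi_{k-1}+\frac1n+o(1)\Bigr)\le\mu\,(2+o(1)).
\]
The error terms do not depend on the menu, so $\OBS/\OPT\ge n/4-o(1)$.
\end{proof}

\section{Conclusion}

When rewards are within a constant factor above their means, one monotone contract recovers a constant fraction of what a principal facing a privately known cost of effort could earn by observing the action. Up to that constant, contract design in these settings is nonlinear pricing. We leave open the best constant in Theorem \ref{thm:simulation}, and whether a similar reduction exists for several agents or for multi-dimensional outcomes.

\end{document}
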